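\documentclass[a4paper,11pt]{article}
\usepackage{latexsym,amsfonts,amsmath,amssymb}
\usepackage{enumerate}
\usepackage[margin=2.7cm]{geometry}

\newcommand{\NN}{\mathbb{N}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\hX}{\widehat{\mathbf{X}}}
\newcommand{\hA}{\widehat{\mathbf{A}}}
\newcommand{\hH}{\widehat{\mathbf{H}}}
\newcommand{\cH}{\boldsymbol{\mathcal{H}}}
\newcommand{\cK}{\boldsymbol{\mathcal{K}}}
\newcommand{\cP}{\boldsymbol{\mathcal{P}}}
\newcommand{\cJ}{\mathcal{J}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}{\noindent\textbf{Proof:}}{\hfill$\Box$\par\medskip}
\numberwithin{equation}{section}

\begin{document}

\title{On the Dufour--Genadot existence theorem for Markov decision processes
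with unbounded rewards:\\ a short proof and a correction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof, under the original hypotheses, of the theorem of Dufour and Genadot on the existence of optimal policies for Markov decision processes with Borel spaces, non-compact action sets and rewards unbounded on both sides. The rewards and the transition laws are adjoined to the trajectory as coordinates. A single closed set then controls the admissibility, the rewards and the dynamics of a weak limit, and only textbook measure theory is needed. The criterion is the sum of the series of expected rewards. It coincides with that of Dufour and Genadot except when theirs has the form $\infty-\infty$, which they read as $-\infty$. An example shows that the theorem can fail with that convention.
\end{abstract}

\section{Introduction}

The purpose of this paper is to give a short proof of the main result of Dufour and Genadot \cite[Theorem 4.4]{DG}, on the existence of an optimal policy for a non-stationary Markov decision process under the expected total reward criterion. We keep its hypotheses unchanged. The tails of the reward series are controlled from above, and some policy has a finite value. In addition, outside exceptional sets that are uniformly small over all policies, the transitions are weakly continuous and the rewards are strongly coercive and bounded above. A typical reward allowed by these hypotheses, with states in $[0,1]$ and actions in $\{1,2,\ldots\}$, is
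\begin{equation}\label{eq-typical}
r_t(x,a)=2^{-t}\big(a^{1/2}x^{-1/4}-a\big)\quad\text{for }x>0,\qquad r_t(0,a)=0.
\end{equation}
It is unbounded on both sides and fails to be upper semicontinuous at $x=0$; see Section \ref{sec-ex1}.

One point of the statement needs a correction. In \cite{DG}, the value of a policy is the expected sum of the gains minus the expected sum of the losses, and it is set to $-\infty$ when both are infinite. With this convention the theorem is false, as Section \ref{sec-ex2} shows. We prove it for the sum of the series of expected rewards. This sum always exists under the hypotheses, and it equals the value used in \cite{DG} whenever the form $\infty-\infty$ does not occur. In particular, we obtain the theorem exactly as printed for every model in which the convention is not needed. For the other models, the same argument gives a necessary and sufficient condition for the printed conclusion to hold (Remark \ref{rem-exact}).

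The approach to existence through weak convergence of strategic measures goes back to Sch\"al \cite{schal75} for compact action sets. It was developed by Balder \cite{balder89}, who later replaced compactness by strong coercivity for rewards bounded above \cite{balder92}. The upper bound was removed in \cite{DG}, whose proof is the only one we know at this level of generality. That proof extends the Portmanteau theorem to unbounded functions that are semicontinuous on large closed sets, starting from \cite[Lemma 2.4]{balder89}. The extension is then used twice. Combined with \cite[Proposition 2.2]{balder92} and with part of the proof of \cite[Theorem 2.1]{balder89}, it shows that the level sets of the criterion are relatively compact. Combined with \cite[Proposition 10.1]{schal75b}, it shows that the criterion is upper semicontinuous. Among later works, \cite{FKL} gives a Fatou lemma for weakly convergent measures, which bears on the semicontinuity step but does not identify the limit as a strategic measure. The existence results of \cite{FJN,LJC} for constrained problems take the compactness step from \cite{balder89} or \cite{schal75}.

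We use none of these results. The main difficulty is to pass to the limit in integrals of irregular functions, and we avoid it by making the reward and the law of the next state \emph{coordinates} of a compact path space. The integrands become continuous, and the data of the model appear only as a constraint on where the measures are concentrated. Such a constraint passes to the limit by the Portmanteau inequality for closed sets. One application of that inequality shows at once that the limit uses admissible actions, earns at least the recorded rewards, and has the right transition laws (Proposition \ref{prop-closure}).

The embedding in compact spaces and the induction on time are taken from \cite{DG}, which follows \cite{balder89,balder92}. Treating the payoff as an extra variable is a classical device of deterministic control, familiar from the lower closure theorems in \cite{cesari}. Treating the law of the next state as a variable is the point of view of gambling theory \cite{DS}. The truncation in Proposition \ref{prop-reward} is the usual one for uniformly integrable variables, also used in \cite{DG,FJN,FKL}. Our contribution is to combine these devices so that the auxiliary theory is no longer needed.

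\medskip

Section \ref{sec-model} recalls the model, and Section \ref{sec-lift} introduces the enlarged path space. The hypotheses and the existence proof are in Section \ref{sec-results}. Section \ref{sec-examples} contains the two examples.

\section{Description of the control problem}
\label{sec-model}

\subsection{Notation and standard facts}

Let $\NN^*=\{1,2,\ldots\}$, and let $\overline{\RR}=[-\infty,+\infty]$ with its usual compact topology. By a Borel space we mean a Borel subset $Z$ of a Polish space. The set $\cP(Z)$ of its probability measures carries the weak topology. For a measure $m$ and a stochastic kernel $Q$ we put $mg=\int g\,dm$ and $Qg(y)=\int g(z)Q(dz|y)$.

The following notion is due to Balder \cite{balder92}. Let $Y$ and $Z$ be metric spaces and $B\subset Y\times Z$. A function $u:B\to[-\infty,+\infty)$ is \emph{strongly coercive} if, whenever $(y_k,z_k)\in B$, $y_k\to y$ in $Y$ and $\beta=\limsup_k u(y_k,z_k)>-\infty$, some subsequence of $\{z_k\}$ has a limit $z\in Z$ with $(y,z)\in B$ and $u(y,z)\geq\beta$.

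We rely on four textbook facts; see for instance \cite[Chapter 7]{BS}.
\begin{enumerate}
\item[(F1)] Every Borel space is homeomorphic to a Borel subset of a compact metric space.
\item[(F2)] If $Z$ is a compact metric space, then $\cP(Z)$ is compact and metrizable, and a stochastic kernel on $Z$ is a Borel map into $\cP(Z)$. A probability measure on a product of two compact metric spaces is determined by the integrals of $f(y)g(z)$ with $f$ and $g$ continuous.
\item[(F3)] (Portmanteau.) If $\mu_n\to\mu$ in $\cP(Z)$, then $\mu(G)\geq\limsup_n\mu_n(G)$ for every closed set $G$, and $\int u\,d\mu\leq\liminf_n\int u\,d\mu_n$ for every continuous $u:Z\to[0,+\infty]$.
\item[(F4)] Random variables with values in Borel spaces have regular conditional distributions.
\end{enumerate}

\subsection{The control model}

The model is that of \cite{DG}. Its data are an initial distribution $\nu\in\cP(\bX_1)$ and, for each $t\in\NN^*$:
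\begin{enumerate}[(a)]
\item Borel spaces $\bX_t$ of states and $\bA_t$ of actions.
\item A non-empty set $\Psi_t(h)\subset\bA_t$ of available actions for each admissible history $h\in\cH_t$. The graph $\cK_t=\{(h,a):h\in\cH_t,\ a\in\Psi_t(h)\}$ is assumed to be Borel, and the admissible histories are given by $\cH_1=\bX_1$ and $\cH_{t+1}=\cK_t\times\bX_{t+1}$.
\item A stochastic kernel $Q_t$ on $\bX_{t+1}$ given $\cK_t$.
\item A Borel reward function $r_t:\cK_t\to[-\infty,+\infty)$.
\end{enumerate}
The set $\Pi$ of policies consists of the sequences $\pi=\{\pi_t\}$ in which $\pi_t$ is a stochastic kernel on $\bA_t$ given $\cH_t$ and $\pi_t(\Psi_t(h)|h)=1$ for all $h\in\cH_t$. Write $H_t=(X_1,A_1,\ldots,A_{t-1},X_t)$. The strategic measure $\PP^\pi$, with expectation $\EE^\pi$, is the unique law of $(X_1,A_1,X_2,A_2,\ldots)$ under which $X_1$ has law $\nu$, $A_t$ has conditional law $\pi_t(\cdot|H_t)$ given $H_t$, and $X_{t+1}$ has conditional law $Q_t(\cdot|H_t,A_t)$ given $(H_t,A_t)$.

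\paragraph{Statement of the control problem.}
We want to maximize over $\Pi$ the expected total reward
\[
V(\pi)=\lim_{T\to\infty}V_T(\pi),\qquad\text{where}\quad V_T(\pi)=\sum_{t=1}^T\EE^\pi[r_t(H_t,A_t)].
\]
It is well defined under the hypotheses below, by Remark \ref{rem-hyp}. The functional written in \cite{DG} is
\[
\cJ(\pi)=S^+(\pi)-S^-(\pi),\qquad\text{where}\quad S^\pm(\pi)=\sum_{t=1}^\infty\EE^\pi[r_t^\pm(H_t,A_t)]
\]
and $\infty-\infty$ is read as $-\infty$. If one of $S^\pm(\pi)$ is finite, then $V_T(\pi)\to S^+(\pi)-S^-(\pi)$. Hence
\begin{equation}\label{eq-compare}
\cJ(\pi)\leq V(\pi),\quad\text{with equality unless }S^+(\pi)=S^-(\pi)=+\infty.
\end{equation}

\section{Weak convergence with rewards and transition laws as coordinates}
\label{sec-lift}

By (F1), we may regard $\bX_t$ and $\bA_t$ as Borel subspaces of compact metric spaces $\hX_t$ and $\hA_t$, and $Q_t(\cdot|h,a)$ as a measure on $\hX_{t+1}$. Put $\hH_t=\hX_1\times\hA_1\times\cdots\times\hA_{t-1}\times\hX_t$. The space
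\[
\widehat\Omega=\prod_{t\in\NN^*}\Big(\hX_t\times\hA_t\times\overline{\RR}\times\cP(\hX_{t+1})\Big)
\]
is compact and metrizable. We call its coordinates $(X_t,A_t,R_t,M_t)$ and define $H_t$ as before. The \emph{lift} of a policy $\pi$ is the probability measure on $\widehat\Omega$ given by the law, under $\PP^\pi$, of
\[
\big(X_t,\;A_t,\;r_t(H_t,A_t),\;Q_t(\cdot|H_t,A_t)\big)_{t\in\NN^*}.
\]

\begin{lemma}\label{lem-lift}
Every sequence of policies has a subsequence whose lifts converge weakly to some $\PP\in\cP(\widehat\Omega)$, with expectation $\EE$. Under $\PP$, the law of $X_1$ is $\nu$, and
\begin{equation}\label{eq-transition}
\EE\big[f(H_t,A_t)\,g(X_{t+1})\big]=\EE\big[f(H_t,A_t)\,M_tg\big]
\end{equation}
for all $t\in\NN^*$ and all continuous $f:\hH_t\times\hA_t\to\RR$ and $g:\hX_{t+1}\to\RR$.
\end{lemma}
\begin{proof}
The subsequence exists by (F2). Both properties hold for every lift, by the definition of $\PP^\pi$. They pass to the limit because $X_1$ and the two integrands are continuous on $\widehat\Omega$.
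\end{proof}

\section{Existence result under the conditions of Dufour and Genadot}
\label{sec-results}

We first recall the hypotheses of \cite{DG} and note two immediate consequences. We then examine the limit given by Lemma \ref{lem-lift} and deduce the theorem.

\paragraph{Assumption A.}
\begin{enumerate}
\item[(A.1)] The numbers $\displaystyle\delta_T=\sup_{p>T}\,\sup_{\pi\in\Pi}\Big[\sum_{t=T+1}^p\EE^\pi[r_t(H_t,A_t)]\Big]^+$ tend to $0$ as $T\to\infty$.
\item[(A.2)] Given $t\in\NN^*$, $\epsilon>0$ and a bounded continuous $g:\bX_{t+1}\to\RR$, one can find a set $C_\epsilon$, closed in $\cK_t$, such that $Q_tg$ restricted to $C_\epsilon$ is continuous and
\[
\sup_{\pi\in\Pi}\PP^\pi\big((H_t,A_t)\notin C_\epsilon\big)<\epsilon.
\]
\end{enumerate}

\paragraph{Assumption B.}
Given $t\in\NN^*$ and $\epsilon>0$, one can find a set $K_\epsilon$, closed in $\cH_t$, such that $r_t$ restricted to $[K_\epsilon\times\bA_t]\cap\cK_t$ is bounded above and strongly coercive (with $Y=K_\epsilon$ and $Z=\bA_t$), and
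\[
\sup_{\pi\in\Pi}\EE^\pi\Big[\mathbf{I}_{\{H_t\notin K_\epsilon\}}\,\big(1\vee r_t^+(H_t,A_t)\big)\Big]<\epsilon.
\]

\begin{remark}\label{rem-hyp}
Consequences of the hypotheses.\normalfont
\begin{enumerate}[(a)]
\item In Assumption B, let $c\geq0$ be an upper bound for $r_t$ on $[K_\epsilon\times\bA_t]\cap\cK_t$. The function $(r_t-c)^+$ vanishes on this set and is at most $r_t^+$ elsewhere, so
\begin{equation}\label{eq-ui}
\sup_{\pi\in\Pi}\EE^\pi\big[(r_t(H_t,A_t)-c)^+\big]\leq\epsilon.
\end{equation}
In particular, each $V_T$ is well defined and bounded above on $\Pi$.
\item Assumption (A.1) is Sch\"al's Condition (C) \cite{schal75b,schal75}. From now on, $T$ is large enough for $\delta_T$ to be finite. We have $V_p(\pi)\leq V_T(\pi)+\delta_T$ for $p>T$, and therefore $\limsup_pV_p(\pi)\leq\liminf_TV_T(\pi)$. So the limit $V(\pi)$ exists, and
\begin{equation}\label{eq-tail}
V(\pi)\leq V_T(\pi)+\delta_T.
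\end{equation}
In particular, $V$ is bounded above on $\Pi$.
\end{enumerate}
\end{remark}

In the next two propositions, $\{\pi^n\}$ is a sequence of policies such that $V(\pi^n)\to v\in\RR$ and whose lifts $\PP_n$, with expectations $\EE_n$, converge to $\PP$ as in Lemma \ref{lem-lift}.

\begin{proposition}\label{prop-reward}
Under Assumptions (A.1) and B, every $R_t$ is $\PP$-integrable and, for all large $T$,
\begin{equation}\label{eq-value}
v\leq\sum_{t=1}^T\EE[R_t]+\delta_T.
\end{equation}
\end{proposition}
\begin{proof}
Fix $t$ and $\epsilon$, and take $c$ as in \eqref{eq-ui}, so that $\EE_n[(R_t-c)^+]\leq\epsilon$ for all $n$. Applying (F3) to $(R_t-c)^+$ gives $\EE[R_t^+]<\infty$. Applying it to $c-(R_t\wedge c)$ gives the middle inequality in
\[
\limsup_n\EE_n[R_t]\leq\limsup_n\EE_n[R_t\wedge c]+\epsilon\leq\EE[R_t\wedge c]+\epsilon\leq\EE[R_t]+\epsilon.
\]
Hence $\limsup_n\EE_n[R_t]\leq\EE[R_t]<+\infty$. By \eqref{eq-tail} we have $V(\pi^n)\leq\sum_{t=1}^T\EE_n[R_t]+\delta_T$, and \eqref{eq-value} follows as $n\to\infty$. Since $v$ is finite, \eqref{eq-value} excludes $\EE[R_t]=-\infty$.
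\end{proof}

\begin{proposition}\label{prop-closure}
Under Assumptions A and B, the following hold for every $t\in\NN^*$.
\begin{enumerate}[(i)]
\item $\PP$-almost surely, $(H_t,A_t)\in\cK_t$ and $R_t\leq r_t(H_t,A_t)$.
\item Under $\PP$, the conditional law of $X_{t+1}$ given $(H_t,A_t)$ is $Q_t(\cdot|H_t,A_t)$.
\end{enumerate}
\end{proposition}
\begin{proof}
We have $\PP(H_1\in\cH_1)=1$, and (i) and (ii) at time $t$ imply $\PP(H_{t+1}\in\cH_{t+1})=1$. By induction, it suffices to prove (i) and (ii) assuming that $\PP(H_t\in\cH_t)=1$.

Fix $\epsilon>0$ and a continuous $g:\hX_{t+1}\to\RR$. Take $C_\epsilon$ from (A.2), for the restriction of $g$ to $\bX_{t+1}$, and $K_\epsilon$ from Assumption B. Let $G$ be the closure in $\hH_t\times\hA_t\times\overline{\RR}\times\cP(\hX_{t+1})$ of the set
\[
\big\{\big(h,\,a,\,r_t(h,a),\,Q_t(\cdot|h,a)\big)\;:\;h\in K_\epsilon,\ (h,a)\in C_\epsilon\big\}.
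\]
The event $\{(H_t,A_t,R_t,M_t)\in G\}$ is closed and has probability at least $1-2\epsilon$ under each $\PP_n$. By (F3), the same bound holds under $\PP$.

Consider a point $(h,a,\rho,m)\in G$ with $h\in\cH_t$ and $\rho\in\RR$. Choose $(h_k,a_k)\in C_\epsilon$, with $h_k\in K_\epsilon$, such that
\[
\big(h_k,\,a_k,\,r_t(h_k,a_k),\,Q_t(\cdot|h_k,a_k)\big)\longrightarrow(h,a,\rho,m).
\]
Since $K_\epsilon$ is closed in $\cH_t$, it contains $h$, so strong coercivity applies to the sequence $(h_k,a_k)$. The only possible limit of a subsequence of $\{a_k\}$ is $a$. Therefore $(h,a)\in\cK_t$ and $\rho\leq r_t(h,a)$. Since $C_\epsilon$ is closed in $\cK_t$, it now contains $(h,a)$, and so $mg=\lim_kQ_tg(h_k,a_k)=Q_tg(h,a)$.

Almost surely under $\PP$, we have $H_t\in\cH_t$ by assumption and $R_t\in\RR$ by Proposition \ref{prop-reward}. It follows that the event
\[
\big\{(H_t,A_t)\in\cK_t,\quad R_t\leq r_t(H_t,A_t),\quad M_tg=Q_tg(H_t,A_t)\big\}
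\]
has $\PP$-probability at least $1-2\epsilon$. It does not depend on $\epsilon$, so it has probability one. This proves (i), and it turns \eqref{eq-transition} into
\[
\EE\big[f(H_t,A_t)\,g(X_{t+1})\big]=\EE\big[f(H_t,A_t)\,Q_tg(H_t,A_t)\big].
\]
As the continuous functions $f$ and $g$ are arbitrary, (ii) follows from (F2).
\end{proof}

It remains to read off a policy from $\PP$.

\begin{theorem}\label{thm-main}
Let Assumptions A and B hold, and let $V(\pi)>-\infty$ for some $\pi\in\Pi$, as is the case if $\cJ(\pi)>-\infty$. Then some policy $\pi^*\in\Pi$ satisfies
\[
V(\pi^*)=\sup_{\pi\in\Pi}V(\pi).
\]
This policy also satisfies $\cJ(\pi^*)=\sup_{\pi\in\Pi}\cJ(\pi)$, unless $S^+(\pi^*)=S^-(\pi^*)=+\infty$.
\end{theorem}
\begin{proof}
The number $v=\sup_\Pi V$ is finite. By Lemma \ref{lem-lift}, there are policies $\pi^n$ with $V(\pi^n)\to v$ whose lifts converge to some $\PP$. By Proposition \ref{prop-closure}(i) and (F4), the conditional law of $A_t$ given $H_t$ under $\PP$ is a stochastic kernel $\pi_t^*$ on $\bA_t$ given $\cH_t$, and the Borel set $\{h:\pi_t^*(\Psi_t(h)|h)<1\}$ is null for the law of $H_t$. On this set we replace $\pi_t^*$ by $\pi_t^1$, which makes $\pi^*=\{\pi_t^*\}$ a policy.

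Under $\PP$, the process $(X_1,A_1,X_2,A_2,\ldots)$ starts with law $\nu$. By construction and by Proposition \ref{prop-closure}(ii), its successive conditional laws are $\pi_t^*$ and $Q_t$. Its law is therefore $\PP^{\pi^*}$. From Proposition \ref{prop-closure}(i) and \eqref{eq-value} we get
\[
V_T(\pi^*)=\sum_{t=1}^T\EE[r_t(H_t,A_t)]\geq\sum_{t=1}^T\EE[R_t]\geq v-\delta_T.
\]
Letting $T\to\infty$ gives $V(\pi^*)\geq v$. The assertions about $\cJ$ follow from \eqref{eq-compare}.
\end{proof}

\begin{remark}\label{rem-exact}
Let Assumptions A and B hold, and let $v=\sup_\Pi\cJ>-\infty$. Then $\cJ$ has a maximizer if and only if there are policies $\pi^n$ with $\cJ(\pi^n)\to v$ and $\sup_nS^-(\pi^n)<\infty$.

\normalfont
Indeed, a maximizer has $S^-<\infty$ and provides a constant sequence of this kind. Conversely, such a sequence has $V(\pi^n)=\cJ(\pi^n)\to v\in\RR$, so the construction above, applied to a subsequence, gives a policy with $V(\pi^*)\geq v$. Since $r_t^-(H_t,A_t)\leq R_t^-$ almost surely under $\PP$, (F3) applied to $\sum_{t\leq T}R_t^-$ for every $T$ yields $S^-(\pi^*)\leq\sup_nS^-(\pi^n)<\infty$. Hence $\cJ(\pi^*)=V(\pi^*)\geq v$.
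\end{remark}

\section{Examples}
\label{sec-examples}

The first example has $S^+(\pi)<\infty$ for every policy, so that $\cJ=V$. The same is true of the models in \cite[Section 5]{DG}, by the bounds on $r_t^+$ given there. The second example shows that the exception in Theorem \ref{thm-main} cannot be removed.

\subsection{An example with rewards unbounded on both sides}
\label{sec-ex1}

Let $\bX_t=[0,1]$ and $\Psi_t\equiv\bA_t=\NN^*$, and let $r_t$ be the function \eqref{eq-typical} of the current state and action. Suppose that each $Q_t$ is weakly continuous, so that (A.2) holds. Suppose also that $\nu$ and all the measures $Q_t(\cdot|h,a)$ have Lebesgue densities bounded by a constant $L$.

For $x>0$ we have $r_t(x,a)\leq2^{-t}x^{-1/2}$. Thus $\EE^\pi[r_t^+]\leq2^{1-t}L$, which gives (A.1) and $S^+(\pi)<\infty$. For $0<\eta<1$, the reward is continuous on $\{x_t\geq\eta\}$ and tends to $-\infty$ uniformly there as $a\to\infty$. It is therefore bounded above and strongly coercive on that set. With $K_\epsilon=\{x_t\geq\eta\}$, the expectation in Assumption B is at most $2L\sqrt\eta$, which is less than $\epsilon$ for small $\eta$. Finally, the action $a=1$ earns non-negative rewards. So Theorem \ref{thm-main} provides a policy that maximizes $V=\cJ$.

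\subsection{An example with no optimal policy under the convention $\infty-\infty=-\infty$}
\label{sec-ex2}

Let $\bX_t=\{-1,1\}$ and $\Psi_t\equiv\bA_t=[0,1]$, and let $\nu$ and all the measures $Q_t(\cdot|h,a)$ be uniform. Define
\[
r_1(x_1,a_1)=a_1,\qquad r_t(x_1,a_1,\ldots,x_t,a_t)=x_t\,(a_1)^t\quad\text{for }t\geq2.
\]
Under every policy and for $t\geq2$, the state $X_t$ is centred and independent of $A_1$. Hence $\EE^\pi[r_t(H_t,A_t)]=0$, and (A.1) holds. Each $Q_tg$ is constant, so (A.2) holds. Each $r_t$ is continuous on the compact set $\cK_t$, so Assumption B holds with $K_\epsilon=\cH_t$. Moreover,
\[
V(\pi)=\EE^\pi[A_1],\qquad S^-(\pi)=\frac12\sum_{t\geq2}\EE^\pi\big[(A_1)^t\big],\qquad S^+(\pi)=\EE^\pi[A_1]+S^-(\pi).
\]
A policy that chooses $A_1=a<1$ has $\cJ(\pi)=a$. All the hypotheses of \cite[Theorem 4.4]{DG} are thus satisfied, and $\sup_\Pi\cJ=1$. A maximizer of $\cJ$ would have $\EE^\pi[A_1]=1$, that is, $A_1=1$ almost surely. But then $S^+(\pi)=S^-(\pi)=+\infty$ and $\cJ(\pi)=-\infty$. So $\cJ$ has no maximizer, whereas the choice $A_1=1$ maximizes $V$.

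\end{document}
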